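# A nearly smallest p-value among stable goodness-of-fit tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bar plot (B-plot) of the comparison curve invites its user to choose a goodness-of-fit test after seeing the data. We determine what this choice can gain among stable tests, and give one explicit test that nearly matches them all.

Consider $n$ continuous observations and a resolution of $D$ bars, with $D\Omega\le n$ and $\Omega=1+\log D$. Call a valid p-value $P$ *stable* if $\log P$ increases by at most $\sigma$ times the change in the plot, where $1\le\sigma\le\frac12(n/D)^{1/2}$. On every sample, our p-value is at most the larger of $P\exp\{C(\sigma^2\Omega)^{1/3}\}$ and $e^{-n/D}$. This holds for simple and for arbitrary composite null hypotheses. The order of the exponent cannot be improved once $\sigma$ exceeds a constant multiple of $\Omega$.

The same test is Bahadur optimal for every continuous location-scale family. For regular parametric models and regular local alternatives, it needs asymptotically no more observations than the best test tailored to the alternative, provided that one of the two error probabilities tends to zero, at whatever rate.

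## 1. Introduction

Suppose that $n$ independent observations come from an unknown continuous cumulative distribution function (CDF) $F$, and that a model for $F$ is to be checked. Dozens of goodness-of-fit (GoF) tests are available, and their ranking changes with the alternative.

Ducharme & Ledwina (2022) propose to look first at a B-plot, which displays standardized differences between the model and the empirical CDF. The plot may then suggest a test, a range of quantiles to examine, or the next model to try. They caution that their acceptance regions are rigorous only if chosen before the plot is seen. They also construct data driven tests from the bars and prove their consistency.

Two questions arise. How much significance can be gained by choosing the test after looking? And is there a single test that makes the choice unnecessary? The questions are linked: a valid p-value that is never much larger than those of the other tests bounds what selection can gain.

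Partial answers to the second question have a long history. The universal test of Martin-Löf (1966) dominates all effective tests, but cannot be computed. Hoeffding (1965) proved that the multinomial likelihood ratio test has optimal error exponents. For continuous data and fixed alternatives, see Tusnády (1977), and Zeitouni & Gutman (1991), who compare tests after blurring their rejection regions. These results have remainders $o(n)$, so they say nothing about p-values that are not exponentially small.

For local alternatives, Inglot & Ledwina (1996, 2001) showed that data driven smooth tests are efficient in the intermediate sense of Kallenberg (1983), under restrictions on the alternatives and on the rates involved. Classical tests generally fall short of full efficiency; see Ćmiel, Inglot & Ledwina (2020) and, for Gaussianity, the approximate efficiencies in Ebner & Henze (2021). When both error probabilities stay fixed, no test is efficient in all directions (Janssen, 2000).

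In the present work we compare p-values on each individual sample. Our statistic is a sum of thresholded conditional bars, with the thresholds chosen by a selection rule. It nearly matches every stable test, and also the exact test based on any convex Lipschitz function of the bars. For a competitor with a Gaussian type of tail and p-value $e^{-L}$, the loss in $L$ is of order $(L\Omega)^{1/3}$, for $L$ up to a small multiple of $n/D$. To our knowledge, no such finite sample comparison, with a remainder of optimal order, was available.

Section 2 treats a simple null hypothesis. Section 3 treats composite hypotheses, including those suggested by the data, and derives efficiency relative to all tests, stable or not. Section 4 discusses limitations. The proofs are in the Appendix.

## 2. Simple null hypothesis

### 2.1. Bars and stable tests

Let $G$ be the continuous CDF under test. Write $F_x$ for the empirical CDF of a sample $x=(x_1,\dots,x_n)$, $n\ge2$. A *p-value for $G$* is a statistic $P$ with values in $[0,1]$ such that $\mathrm{pr}_G(P\le\alpha)\le\alpha$ for all $\alpha\ge 0$.

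Fix an integer $D\ge1$ and let $p_j=j/(D+1)$. The B-plot consists of the bars
$$
b_j(x)=n^{-1/2}\sum_{i=1}^n h_j(G(x_i)),\qquad h_j(u)=\frac{p_j-I(u\le p_j)}{\{p_j(1-p_j)\}^{1/2}},\qquad j=1,\dots,D .
$$
Put $\Omega=1+\log D$ and $s(p)=\max\{p(1-p),1/D\}^{1/2}$. For a reference CDF $H$, we measure the change in the plot between two samples by
$$
d_H(x,y)=\sup_z\frac{n^{1/2}|F_x(z)-F_y(z)|}{s(H(z))}.
$$
Then $\max_j|b_j(x)-b_j(y)|\le2d_G(x,y)$. The choice $H=F_x$ uses estimated standard errors and involves no model. For $D=1$, $d_H$ is $n^{1/2}$ times the Kolmogorov distance.

We call $P$ *$\sigma$-stable at $x$*, with reference $H$, if
$$
P(y)\le P(x)\exp\{\sigma\,d_H(x,y)\}\quad\text{for all samples } y. \tag{2.1}
$$
Thus the evidence does not disappear when the plot changes slightly. Nothing is assumed about the form of the test.

### 2.2. Nested partitions and conditional bars

Let $N=n+1$ and $U_t=G(x_{(t)})$ for the ordered sample, with $U_0=0$ and $U_N=1$. Let $2^J$ be the largest power of two not exceeding $N/3$. Starting from $\{0,N\}$, insert the ranks
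$$
1,\ N-1,\ 2,\ N-2,\ 4,\ N-4,\ \dots,\ 2^J,\ N-2^J \tag{2.2}
$$
in this order. Then bisect each remaining gap repeatedly, rounding down, until all ranks are present.

When rank $c$ is inserted, let $a=a_c<c<b=b_c$ be its neighbours, and set
$$
V_c=\frac{U_c-U_a}{U_b-U_a},\qquad q_c=\frac{c-a}{b-a},\qquad v_c=\min(c-a,\,b-c).
$$
The difference $V_c-q_c$ is an unstandardized bar for the model conditioned on the interval between $x_{(a)}$ and $x_{(b)}$. Under $G$, the spacings of the $U_t$ have a Dirichlet law. Hence the $V_c$ are independent, with $\mathrm{Beta}(c-a,b-c)$ distributions.

### 2.3. Test statistic and selection rule

Let $\mathrm{kl}(q,V)=q\log(q/V)+(1-q)\log\{(1-q)/(1-V)\}$. For a threshold $\lambda>0$, define
$$
w_c(\lambda)=(b-a)\min\Big\{\mathrm{kl}(q,V_c):\ q\in[0,1],\ |q-q_c|\le\frac{\lambda}{b-a}\Big\}.
$$
This is a likelihood version of half the square of a soft-thresholded bar. Let $m_c(\lambda)=E_G\,e^{w_c(\lambda)}$. It does not depend on $G$ and is given in closed form in (A.2).

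For integers $k,l\ge0$, and with $\bar t=\min(t,N-t)$, put
$$
A_t=\{(k+1)2^{-l}\max(\bar t,\,N2^{-k})\}^{1/2},\qquad \rho_c=A_c/v_c^{1/2},\qquad \lambda_c=v_c^{1/2}\min(\rho_c^2,\rho_c^{1/2}).
$$
The index $k$ governs how far into the tails the test looks, and $l$ how finely. The test statistic and its p-value are
$$
S(x;G)=\max_{k,l\ge0}\Big[\sum_{c=1}^n\{w_c(\lambda_c)-\log m_c(\lambda_c)\}-\log\{2^{l+1}(k+1)(k+2)\}\Big], \tag{2.3}
$$
$$
P^*(x;G)=\min\{1,e^{-S(x;G)}\}.
$$
If two of $U_0,\dots,U_N$ coincide, which has probability zero under $G$, we set $S=\infty$.

By independence, $E_G\,e^S\le\sum_{k,l}\{2^{l+1}(k+1)(k+2)\}^{-1}=1$. By Markov's inequality, $P^*$ is therefore a p-value for $G$ at every sample size. It depends on neither $D$ nor $\sigma$.

Thresholding in tests goes back to Fan (1996) and Spokoiny (1996). The division by $m_c$ follows Shtarkov (1987), and the underlying likelihood is the product of spacings studied by Ranneby (1984).

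### 2.4. Comparison with other tests on every sample

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $D\Omega\le n$ and $1\le\sigma\le\frac12(n/D)^{1/2}$, and let $x$ be any sample. Assume one of the following.*

*(a) $P$ is a p-value for $G$ that is $\sigma$-stable at $x$, with reference $G$ or $F_x$.*

*(b) $T:\mathbb R^D\to\mathbb R$ is convex and 1-Lipschitz for the maximum norm, with $T(0)=0$. The observed value $t=T(b(x))$ is positive, $P(x)=\mathrm{pr}_G\{T(b)\ge t\}$, and $\sigma\ge 6t^{-1}\log\{1/P(x)\}$.*

*Then*
$$
P^*(x;G)\le\max\Big[P(x)\exp\{C(\sigma^2\Omega)^{1/3}\},\ e^{-n/D}\Big]. \tag{2.4}
$$

Part (b) concerns exact p-values. It covers the root mean square of the bars, which is equivalent to the $\chi^2$-type statistic of Ducharme & Ledwina with $D$ components. It also covers every weighted version of that statistic, and the one- or two-sided maximum over any subset of bars.

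**Remark 1.** Write $P(x)=e^{-z^2/2}$ and $P^*=e^{-z_*^2/2}$. Suppose that the theorem applies with $\sigma=\kappa z$, and that $z^2\le2n/D$. In case (b), a bounded $\kappa$ corresponds to $z=O(t)$, as for a Gaussian tail. Then (2.4) gives
$$
z_*\ge z-2C(\kappa^2\Omega/z)^{1/3}.
$$
On this scale, the advantage of the competing test vanishes as its evidence grows.

### 2.5. Optimality of the remainder

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $C\Omega\le\sigma\le\frac12(n/D)^{1/2}$, and let $\tilde P$ be any p-value for $G$. Then there are a p-value $P$ for $G$, $\sigma$-stable at every sample with reference $G$, and a sample $x$, such that*
$$
c\sigma^2\le\log\{1/P(x)\}\le\sigma^2\qquad\text{and}\qquad \tilde P(x)\ge P(x)\exp\{c(\sigma^2\Omega)^{1/3}\}.
$$

So in Theorem 1(a), both the power of $\sigma$ and the dependence on $D$ are optimal. This is already true in the situation of Remark 1 with $\kappa$ bounded.

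## 3. Composite null hypothesis

### 3.1. Hypotheses and tests suggested by the B-plot

Let $\mathbb H$ be any nonempty set of continuous CDFs, and define
$$
P^*(x;\mathbb H)=\sup_{G\in\mathbb H}P^*(x;G).
$$
No estimator of a nuisance parameter has to be chosen. As in the method of Scheffé (1953), all hypotheses are tested through one confidence set, here $\{G:P^*(x;G)>\alpha\}$. Error probabilities are understood as outer probabilities where needed.

**Corollary.** *Let $D\Omega\le n$ and $1\le\sigma\le\frac12(n/D)^{1/2}$. Let $P$ be a p-value for every $G\in\mathbb H$, and let it be $\sigma$-stable at $x$ with reference $F_x$. Then $P^*(x;\mathbb H)$ is bounded by the right side of (2.4).*

*Moreover, suppose that $\mathbb H$, $D$, $\sigma$ and such a test $P$ are all selected after seeing the data. Reject $\mathbb H$ when $P^*(x;\mathbb H)$, or the right side of (2.4), is at most $\alpha$. Then the probability of rejecting a true hypothesis is at most $\alpha$, however many selections are made.*

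The first claim is Theorem 1(a) applied to each $G\in\mathbb H$. For the second, any false rejection implies $P^*(x;F)\le\alpha$.

For instance, $\mathbb H$ may be a parametric family reached after several rounds of modelling. It may also be the statement that the comparison curve against a given CDF is nonpositive on a range of quantiles picked from the plot. Theorem 2 shows that, already for a simple null with reference $G$, a correction for selection among stable tests cannot have an exponent of smaller order.

A stable test exists for every $\mathbb H$. Take $T=n^{1/2}\inf_{G\in\mathbb H}\|F_x-G\|_\infty$ and $P=\min(1,2e^{-2T^2})$. This is valid by the inequality of Massart (1990), and it satisfies (2.1) with $D=1$ and $\sigma=4T(x)$.

### 3.2. Efficiency relative to all tests

Tests that plug in the sample mean and variance need not be stable for a useful $\sigma$, since one observation can change them greatly. The next comparison is asymptotic, but includes all tests. Write $K(F,G)$ for the Kullback–Leibler divergence of $F$ from $G$.

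For local alternatives we use the following assumptions. All CDFs are continuous.

- **(A1)** The family $\mathbb H=\{G_\beta\}$, with Euclidean parameter $\beta$, is differentiable in quadratic mean at an interior point $\beta_0$. It has score $\dot\ell$ and nonsingular information there. Also, $\|G_\beta-G_{\beta_0}\|_\infty\to0$ implies $\beta\to\beta_0$.
- **(A2)** The path $F_\theta$, $\theta\ge0$, starts at $G_{\beta_0}$ and is differentiable in quadratic mean at $0$, with score $\psi$. The quantity $\mathcal I=\min_h\int(\psi-h'\dot\ell)^2dG_{\beta_0}$ is positive. Let $h_*$ attain the minimum.
- **(A3)** The laws $F_\theta$ and $G^\theta=G_{\beta_0+\theta h_*}$ are equivalent. The functions $\theta^{-2}\log^2(dF_\theta/dG^\theta)$ are uniformly integrable under $F_\theta+G^\theta$ as $\theta\to0$.

Let $n^\circ(\alpha,\eta,\theta)$ be the smallest sample size at which some level $\alpha$ test of $\mathbb H$ has power at least $1-\eta$ against $F_\theta$. That test may depend on $F_\theta$. Let $n^*(\alpha,\eta,\theta)$ be the smallest size from which on the test $\{P^*(x;\mathbb H)\le\alpha\}$ has this power.

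**Theorem 3.**

*(a) Let $\mathbb H$ be the location-scale family generated by a continuous CDF. Under every continuous $F$,*
$$
n^{-1}\log\{1/P^*(x;\mathbb H)\}\to\inf_{G\in\mathbb H}K(F,G)\quad\text{almost surely.}
$$
*Thus the test has the largest possible Bahadur slope.*

*(b) Assume (A1)–(A3). Let $\theta\to0$ and $\alpha,\eta\in(0,1/3]$ with $\alpha\eta\to0$, at arbitrary rates. Then*
$$
n^*(\alpha,\eta,\theta)\sim n^\circ(\alpha,\eta,\theta)\sim\frac{2\{\log^{1/2}(1/\alpha)+\log^{1/2}(1/\eta)\}^2}{\theta^2\,\mathcal I}.
$$

Part (a) needs no moments or density of $F$. With $\eta$ fixed, part (b) gives intermediate efficiency one, however slowly or quickly the level tends to zero. It also covers a fixed level such as 5% with power tending to one. The direction $\psi$ need not be bounded or smooth. Assumption (A3) is used only to bound $n^\circ$ from below.

## 4. Discussion

The results support looking at the B-plot first. Among stable tests, the correction for doing so is of smaller order than the log p-value when the evidence is strong, in the sense of Remark 1. One fixed test attains the corrected p-value, and it remains valid through any number of changes of model.

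There are several limitations. The constant in (2.4) has not been evaluated and no simulations have been run, so we claim no superiority at conventional levels and moderate power. Theorem 2 does not settle the best remainder when $\sigma$ is small compared with $\log D$. The data driven rules of Ducharme & Ledwina switch discontinuously between statistics; Theorem 1(b) covers the statistics they use under a simple null, not the switching rules themselves. Finally, Theorem 3(b) excludes local directions that are not square integrable, such as those studied by Inglot (2019).

## Appendix. Proofs

Below, $c$ and $C$ are positive absolute constants that may change from line to line, except where $c$ denotes a rank. The symbol $\asymp$ means equality up to such constants.

### A.1. Three lemmas

Assume $D\Omega\le n$. Put
$$
\omega_t=\max(\bar t,N/D)^{1/2},\qquad \|u\|=\sum_{t=1}^n\omega_t|u_{t+1}-u_t|\quad(u\in\mathbb R^N).
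$$
Fix a sample with $S=S(x;G)<\infty$. The cells $C_i=(x_{(i-1)},x_{(i)}]$, $i=1,\dots,N$, with $x_{(0)}=-\infty$ and $x_{(N)}=\infty$, then have positive $G$-masses $G_i$.

When $nF_x(z)=t$, set $\omega(z)=\max(\omega_t,\omega_{t+1})$. Then $\omega(z)\asymp n^{1/2}s(F_x(z))$. We shall also use the implication
$$
|p-q|\le Cs(p)D^{-1/2}\quad\Longrightarrow\quad s(p)\asymp s(q). \tag{A.1}
$$
It holds because $s^2$ is 1-Lipschitz and $s\ge D^{-1/2}$, so that $|s(p)^2-s(q)^2|\le Cs(p)s(q)$.

The first lemma is a regret bound. Cube-root regrets of this kind are known in sequential prediction (Cesa-Bianchi & Lugosi, 2001; Baby & Wang, 2021). We need a weighted version without logarithms of $n$.

**Lemma 1.** *Let $\sigma\ge1$ and $r=(\sigma^2\Omega)^{1/3}$.*

*(i) If $\sum_iG_ie^{u_i}=1$ and $\|u\|\le\sigma$, then $S\ge\sum_{i=1}^Nu_i-Cr$.*

*(ii) Let $u$ be a left-continuous function with finite total variation $\mathrm{TV}(u)$. Suppose that $\int e^udG=1$ and $n^{1/2}\int s(F_x)\,|du|\le\sigma$. Then*
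$$S\ge\sum_{i=1}^nu(x_i)-2\,\mathrm{TV}(u)-Cr.$$

*Proof.* **Step 1: one normalizing constant.** Under $G$, the variable $y=\log\{V_c/(1-V_c)\}$ has density
$$\varrho=V_c^{c-a}(1-V_c)^{b-c}/B(c-a,b-c).$$
Let $\varrho_\pm$ be its values at $V_c=q_c\pm\lambda/(b-a)$, taken to be zero if that point lies outside $(0,1)$. Between the two points, $w_c=0$. Above the upper point $\varrho e^{w_c}$ is proportional to $e^{-\lambda y}$, and below the lower point it is proportional to $e^{\lambda y}$. Hence
$$
m_c(\lambda)=\mathrm{pr}_G\{|V_c-q_c|\le\lambda/(b-a)\}+(\varrho_++\varrho_-)/\lambda. \tag{A.2}
$$
By Stirling's formula, $\varrho\le(v_c/2\pi)^{1/2}\exp\{-(b-a)\,\mathrm{kl}(q_c,V_c)\}$. Also,
$$
\mathrm{kl}(q,V)=\int_q^V\frac{p-q}{p(1-p)}\,dp\ge\frac{(V-q)^2}{2\{q(1-q)+|V-q|\}} .
$$
With $\lambda=fv_c^{1/2}$ and $v_c\ge1$, these give $m_c(\lambda)\le1+f^{-1}\exp\{-f^2/(2+2f)\}$. Taking $f=\min(\rho_c^2,\rho_c^{1/2})$, we obtain
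$$
\log m_c(\lambda_c)\le C\min(\rho_c^{-1},\rho_c^{-4}). \tag{A.3}
$$

**Step 2: all normalizing constants.** The number $v_c$ is the distance from $c$ to the nearest rank inserted earlier. So $v_c\le\bar c$, and ranks with $v_c\ge2^i$ are at least $2^i$ apart.

Consider the ranks with $2^j\le\bar c<2^{j+1}$. At most $C2^{j-i}$ of them have $2^i\le v_c<2^{i+1}$, and all have $A_c\asymp A:=A_{2^j}$. By (A.3), their contribution to $\sum_c\log m_c(\lambda_c)$ is at most
$$
C\sum_i2^{j-i}\min(2^{i/2}/A,\ 4^i/A^4)\le C2^j/A^2 .
$$
Summing over $j$ with $2^j\le N/2$ gives
$$
\sum_c\log m_c(\lambda_c)\le\frac{C2^l}{k+1}\sum_j\frac{2^j}{\max(2^j,N2^{-k})}\le C2^l. \tag{A.4}
$$

**Step 3: the thresholds that affect one rank.** Fix $t$ and consider the ranks $c$ with $a_c<t<b_c$. They are of two kinds.

- Ranks from (2.2). These have $\bar c\le2\bar t$ and $v_c=\max(1,\bar c/2)$.
- Successive bisection points in the gap of (2.2) that contains $t$. These have $\bar c\le3\bar t$ and $v_c\asymp b_c-a_c$. Each length $b_c-a_c$ is at most $2/3$ of the preceding one.

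Thus $A_c\le\sqrt3A_t$, and each dyadic range contains boundedly many of the $v_c$. Let $\rho'_c=\sqrt3A_t/v_c^{1/2}$. Since $\lambda_c$ increases with $A_c$,
$$
\sum_{c:\,a_c<t<b_c}\lambda_c\le\sqrt3A_t\sum_{c:\,a_c<t<b_c}\min\{\rho'_c,(\rho'_c)^{-1/2}\}\le CA_t. \tag{A.5}
$$

**Step 4: the chain rule.** Let $\delta_c$ be the logarithm of the ratio of two $G$-averages of $e^{u_i}$, the first over $a<i\le c$ and the second over $c<i\le b$. Then $|\delta_c|\le\sum_{a<t<b}|u_{t+1}-u_t|$.

Factor the masses $G_ie^{u_i}$ and $G_i$ into conditional probabilities along the nested partitions. This yields
$$
\sum_iu_i=\sum_c\big\{(c-a)\delta_c-(b-a)\log(1-V_c+V_ce^{\delta_c})\big\}.
$$
Because $\mathrm{kl}(q,V)\ge q\delta-\log(1-V+Ve^\delta)$, the $c$-th term is at most $w_c(\lambda_c)+\lambda_c|\delta_c|$.

Take $k=\lceil\log_2D\rceil$, so that $k+1\asymp\Omega$ and $A_t\le C(\Omega2^{-l})^{1/2}\omega_t$. By (A.4) and (A.5),
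$$
S\ge\sum_iu_i-C\sigma(\Omega2^{-l})^{1/2}-C2^l-2\log(k+2).
$$
Choosing $2^l\asymp r$ proves (i).

For (ii), let $u_i$ be the logarithm of the $G$-average of $e^u$ on $C_i$. It lies between the infimum and the supremum of $u$ on that cell. Also $\sup|u|\le\mathrm{TV}(u)$, because $\int e^udG=1$. Hence $\sum_{i\le n}u(x_i)\le\sum_{i\le N}u_i+2\mathrm{TV}(u)$.

Next, $|u_{t+1}-u_t|$ is at most the variation of $u$ on $C_t\cup C_{t+1}$. On the closure of this set, $\omega_t\asymp n^{1/2}s(F_x)$. So the vector $(u_i)$ has norm at most $C\sigma$, and (i) applies. ∎

The second lemma uses the duality behind the taut string (Davies & Kovac, 2004); see also Birrell et al. (2022).

**Lemma 2.**

*(i) For each $R>0$ there are $\Delta\ge0$ and $u\in\mathbb R^N$ with $\|u\|\le R$, $\sum_iG_ie^{u_i}=1$ and $\max_i|u_i|\le R(D/N)^{1/2}$, such that the CDF $\mu$ with $d\mu/dG=e^{u_i}$ on $C_i$ satisfies*
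$$
\sum_iu_i=NK(\mu,G)+R\Delta,\qquad n|\mu(z)-F_x(z)|\le\Delta\,\omega(z)+1\quad\text{for all }z .
$$

*(ii) If $S<n/D$, then $s(G(z))\asymp s(F_x(z))$ for all $z$.*

*Proof.* (i) Maximize $\sum_iu_i-N\log\sum_iG_ie^{u_i}$ over $\|u\|\le R$. The problem is invariant under adding constants, and the feasible set is compact modulo constants. Normalize a maximizer so that $\sum_iG_ie^{u_i}=1$. The bound on $\max|u_i|$ follows from $\omega_t\ge(N/D)^{1/2}$.

By the first order condition, $u$ maximizes over $\|v\|\le R$ the linear form
$$
\sum_i(1-NG_ie^{u_i})v_i=\sum_{t=1}^n\{N\mu(x_{(t)})-t\}(v_{t+1}-v_t).
$$
The maximum equals $R\Delta$, where $\Delta=\max_t|N\mu(x_{(t)})-t|/\omega_t$. This gives the identity. The inequality follows from the monotonicity of $\mu$ between order statistics.

(ii) Take $R=(N/D)^{1/2}$, so that $\Omega\le R^2$. Lemma 1(i) gives $R\Delta\le S+CR^2\le CR^2$. Hence $|\mu-F_x|\le Cs(F_x)D^{-1/2}$, and $s(\mu)\asymp s(F_x)$ by (A.1). Since $|u_i|\le1$, we also have $s(\mu)\asymp s(G)$. ∎

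The third lemma is a small deviation bound, proved by the classical block method (Mogul'skii, 1974).

**Lemma 3.** *Let $\mu$ be a continuous CDF and $(D/n)^{1/2}\le\zeta\le\Omega^{1/3}$. For a suitable absolute $C$, the set*
$$
\mathcal A=\{y:\ n^{1/2}|F_y(z)-\mu(z)|\le C\zeta\,s(\mu(z))\ \text{for all } z\}
$$
*satisfies $\mu^n(\mathcal A)\ge\exp(-C\Omega/\zeta^2)$.*

*Proof.* We may take $\mu$ uniform. Represent its order statistics as $\Gamma_t/\Gamma_N$, where the $\Gamma_t$ are partial sums of independent standard exponential variables. We first show that
$$
\mathrm{pr}\Big(\max_{t\le m}|\Gamma_t-t|\le\lambda\Big)\ge e^{-Cm/\lambda^2},\qquad m\ge1,\ \lambda\ge1. \tag{A.6}
$$
For $m\le\lambda^2/2$ this follows from Kolmogorov's inequality.

Otherwise, cover the indices by at most $3m/\lambda^2$ blocks of length $\lceil\lambda^2\rceil$. On one block, the centred increments stay within $\lambda/2$ and end with a prescribed sign with probability at least $c$. Indeed, these probabilities are bounded below for each block length, and have a positive limit by Donsker's theorem. Prescribe on each block the sign that points back to zero. The walk is then within $\lambda/2$ of zero at the ends of blocks, and within $\lambda$ throughout. This proves (A.6).

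Now split the first half of $\{1,\dots,N\}$ into consecutive groups of nominal lengths $m=2^j\lceil N/D\rceil$, $j\ge0$, truncating the last group. Split the second half in the same way, going down from $N$. There are at most $C\Omega$ groups.

Apply (A.6) independently to each group, with $\lambda=\zeta m^{1/2}\ge1$, and sum the geometric series. With probability at least $\exp(-C\Omega/\zeta^2)$,
$$
|\Gamma_t-t|\le C\zeta\omega_t\quad(t\le N/2),\qquad |\Gamma_N-\Gamma_t-(N-t)|\le C\zeta\omega_t\quad(t\ge\lfloor N/2\rfloor).
$$
In particular $|\Gamma_N-N|\le C\zeta N^{1/2}$. This is at most $N/2$ once $n$ exceeds an absolute $n_0$, and then $|\Gamma_t/\Gamma_N-t/N|\le C\zeta\omega_t/N$ for all $t$.

Since $\zeta\omega_t\ge1$, it follows that $n^{1/2}|F_y-\mu|\le C\zeta s(F_y)$. As $\zeta\le(n/D)^{1/2}$, (A.1) lets us replace $s(F_y)$ by $s(\mu)$. For $n\le n_0$, the set $\mathcal A$ contains every sample if $C$ is large enough. ∎

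### A.2. Proof of Theorem 1

If $S\ge n/D$ there is nothing to prove. Otherwise Lemma 2(ii) gives
$$s(G)\asymp s(F_x)\asymp\omega/n^{1/2}.$$
Put $L=\log\{1/P(x)\}$, $r=(\sigma^2\Omega)^{1/3}$ and $\zeta=(\Omega/\sigma)^{1/3}$. Then $\zeta$ is admissible in Lemma 3, and $\sigma\zeta=\Omega/\zeta^2=r$. We must show that $L\le S+Cr$.

Both parts bound the probability of a shifted small ball by a change of measure. This idea is familiar for Gaussian measures (Kuelbs & Li, 1993).

**Part (a).** For either reference $H$, there is an absolute $C_1\ge1$ such that
$$
\sigma d_H(x,y)\le R\,\sup_z\frac{n|F_y(z)-F_x(z)|}{\omega(z)},\qquad R=C_1\sigma .
$$
Take $u$, $\mu$ and $\Delta$ from Lemma 2(i) for this $R$, and regard $u$ as a step function. Since $|u_i|\le C_1$, we have $s(\mu)\asymp s(G)$. So every $y$ in the set $\mathcal A$ of Lemma 3 satisfies $n|F_y-\mu|\le C\zeta\omega$. Using $\zeta\omega\ge1$, it also satisfies $n|F_y-F_x|\le(\Delta+C\zeta)\omega$.

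By stability, $P(y)\le P(x)e^{R\Delta+Cr}$ on $\mathcal A$. Because $P$ is a p-value,
$$
G^n(\mathcal A)\le P(x)\,e^{R\Delta+Cr}. \tag{A.7}
$$
On the other hand, summation by parts shows that on $\mathcal A$,
$$
\Big|\sum_iu(y_i)-nK(\mu,G)\Big|\le\sum_t|u_{t+1}-u_t|\;n|F_y-\mu|(x_{(t)})\le C\zeta\|u\|\le Cr .
$$
Therefore
$$
G^n(\mathcal A)=\int_{\mathcal A}e^{-\sum_iu(y_i)}\,d\mu^n\ge\exp\{-nK(\mu,G)-Cr\}. \tag{A.8}
$$
Combining (A.7), (A.8), Lemma 2(i) and Lemma 1(i), we obtain
$$
L\le nK(\mu,G)+R\Delta+Cr\le\sum_iu_i+Cr\le S+Cr .
$$

**Part (b).** Let $g$ be a subgradient of $T$ at $b(x)$, so that $\sum_j|g_j|\le1$. Put $Z(y)=g'b(y)$ and $z_0=Z(x)$. Convexity and $T(0)=0$ give
$$z_0\ge t,\qquad P(x)\ge\mathrm{pr}_G(Z\ge z_0).$$

Let $f=n^{-1/2}\sum_jg_jh_j\circ G$. It has mean zero under $G$, and $\sigma\,\mathrm{TV}(f)\le2\sigma(D/n)^{1/2}\le1$. For $0\le\theta\le\sigma$, put $\Lambda(\theta)=n\log\int e^{\theta f}dG$, and let $\mu_\theta$ have density proportional to $e^{\theta f}$ with respect to $G$.

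Since $s(F_x)\asymp s(G)$, we have $n^{1/2}\int s(F_x)|df|\le C$. Lemma 1(ii) then gives
$$
S\ge\theta z_0-\Lambda(\theta)-Cr,\qquad 0\le\theta\le\sigma. \tag{A.9}
$$
Also $s(\mu_\theta)\asymp s(G)$. So on the set $\mathcal A$ of Lemma 3 for $\mu_\theta$, we have $|Z-\Lambda'(\theta)|\le C_2\zeta$ for an absolute $C_2$. There are two cases.

*Case 1: $\Lambda'(\theta)=z_0+C_2\zeta$ for some $\theta\le\sigma$.* Then $z_0\le Z\le z_0+2C_2\zeta$ on $\mathcal A$. Hence
$$
P(x)\ge\int_{\mathcal A}e^{-\theta Z+\Lambda(\theta)}\,d\mu_\theta^n\ge\exp\{-\theta z_0+\Lambda(\theta)-Cr\},
$$
and (A.9) gives the claim.

*Case 2: there is no such $\theta$.* Since $\Lambda'(0)=0$, we have $\Lambda'(\sigma)<z_0+C_2\zeta$. As $|\Lambda'''|\le\mathrm{TV}(f)\Lambda''$, the function $\Lambda''$ varies by a factor of at most $e$ on $[0,\sigma]$. Thus
$$
\sigma\Lambda'(\sigma)-\Lambda(\sigma)=\int_0^\sigma\theta\Lambda''(\theta)\,d\theta\ge\frac{\sigma\Lambda'(\sigma)}{2e}.
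$$
It follows that $\Lambda(\sigma)\le\frac56\sigma\Lambda'(\sigma)$, and so $\sigma z_0-\Lambda(\sigma)\ge\sigma t/6-Cr\ge L-Cr$. Apply (A.9) with $\theta=\sigma$. ∎

### A.3. Proof of Theorem 2

We use a hypercube of alternatives, as is standard in minimax lower bounds. By the probability integral transformation, we may take $G$ uniform on $(0,1)$. The constant $C$ in the statement is taken large, so $\sigma$ is large.

**The tests.** Let
$$k=\max(1,\lfloor\log_2D\rfloor),\qquad \nu=\lfloor\{\sigma/(200k)\}^{2/3}\rfloor,\qquad m=k\nu .$$
Then $c(\sigma^2\Omega)^{1/3}\le m\le\sigma/200$.

Divide each interval $(2^{-j-1},2^{-j}]$, $j=1,\dots,k$, into $\nu$ equal parts. Call these parts $B_1,\dots,B_m$, and let $B_0=(1/2,1]$. Let $\chi_i$ equal $1$ on the left half of $B_i$, $-1$ on its right half, and $0$ elsewhere. Put
$$\gamma_0=\sigma/(20n^{1/2}),\qquad \gamma_i=10(n|B_i|)^{-1/2}\quad(i\ge1).$$
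Since $|B_i|\ge1/(4D\nu)$ and $D/n\le1/(4\sigma^2)$, all $\gamma_i$ are at most $1/2$. For $\varepsilon\in\{-1,1\}^m$, define
$$
f_\varepsilon=1+\gamma_0\chi_0+\sum_{i=1}^m\varepsilon_i\gamma_i\chi_i,\qquad L_\varepsilon(x)=\sum_{l=1}^n\log f_\varepsilon(x_l),\qquad P_\varepsilon=\min(1,e^{-L_\varepsilon}).
$$
Each $f_\varepsilon$ is a density, so each $P_\varepsilon$ is a p-value.

The jumps of $\log f_\varepsilon$ due to $B_i$ total at most $5\gamma_i$, and $s^2\le2^{1-j}$ on the $j$-th interval. Hence
$$n^{1/2}\int s\,|d\log f_\varepsilon|\le\sigma/4+100m\nu^{1/2}\le\sigma .$$
Summation by parts gives $|L_\varepsilon(x)-L_\varepsilon(y)|\le\sigma d_G(x,y)$. So $P_\varepsilon$ is $\sigma$-stable at every sample.

**Behaviour under $f_\varepsilon$.** The mean $M$ of $L_\varepsilon$ does not depend on $\varepsilon$, and $\sigma^2/1600\le M\le\sigma^2/800+100m\le\sigma^2/2$. The variance is at most $C\sigma^2$ and the summands are bounded. By Bernstein's inequality, $L_\varepsilon\in[M/2,3M/2]$ except with probability $2e^{-c\sigma^2}$.

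Estimate $\varepsilon_i$ by the sign $\hat\varepsilon_i$ of $\sum_l\chi_i(x_l)$, breaking ties by a fair coin. Given the numbers of observations in the $B_i$, the errors are independent, with probabilities $e_i\le1/2$. Chebyshev's inequality gives $Ee_i\le(n|B_i|\gamma_i^2)^{-1}=0.01$. By $1-e_i\ge e^{-2e_i}$ and Jensen's inequality, $\mathrm{pr}_\varepsilon(\hat\varepsilon=\varepsilon)\ge e^{-0.02m}$. Thus
$$
\sum_\varepsilon\mathrm{pr}_\varepsilon\big(\hat\varepsilon=\varepsilon,\ L_\varepsilon\in[M/2,3M/2]\big)\ge2^m(e^{-0.02m}-2e^{-c\sigma^2})\ge e^{m/2}.
$$

**Conclusion.** Some interval $[a,a+1]\subset[M/2,3M/2]$ contributes at least $e^{m/2}/\sigma^2$ to this sum. Let $E$ be the set of samples with $L_\varepsilon\in[a,a+1]$ for some $\varepsilon$. The events $\{\hat\varepsilon=\varepsilon\}$ are disjoint, so a change of measure gives
$$G^n(E)\ge e^{-a-1+m/2}/\sigma^2 .$$
Since $\tilde P$ is a p-value, some $x\in E$ has $\tilde P(x)\ge G^n(E)/2$. For an $\varepsilon$ with $L_\varepsilon(x)\in[a,a+1]$,
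$$
\tilde P(x)\ge P_\varepsilon(x)\,e^{m/2-1}/(2\sigma^2)\ge P_\varepsilon(x)\,e^{m/4},
$$
and $\sigma^2/3200\le\log\{1/P_\varepsilon(x)\}\le\sigma^2$. ∎

### A.4. Proof of Theorem 3

Take $D=1$ in Lemma 1(ii). For every continuous $G$, every sample and every left-continuous $u$ of bounded variation,
$$
S(x;G)\ge n\Big\{\int u\,dF_x-\log\int e^udG\Big\}-2\,\mathrm{TV}(u)-C\{1+n\,\mathrm{TV}(u)^2\}^{1/3}. \tag{A.10}
$$

**Part (a).** Work on the event that $\|F_x-F\|_\infty\to0$. Take any $G_n\in\mathbb H$, and any subsequence along which $G_n$ converges weakly to some $G$ on the compact space $[-\infty,\infty]$. For continuous $u$ of bounded variation, (A.10) gives, along this subsequence,
$$
\liminf n^{-1}S(x;G_n)\ge\int u\,dF-\log\int e^udG .
$$
Such $u$ are dense in $C[-\infty,\infty]$. By the Donsker–Varadhan formula, the supremum of the right side is $K(F,G)$.

Either $G\in\mathbb H$, or $G$ is a point mass, or $G$ is carried by $\{-\infty,\infty\}$. In the last two cases $K(F,G)=\infty$. This proves that the lower limit in the theorem is at least $\inf_{G\in\mathbb H}K(F,G)$.

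The reverse inequality is the bound of Raghavachari (1970): any p-values $P_n$ for $\mathbb H$ satisfy $\limsup n^{-1}\log(1/P_n)\le\inf_{G\in\mathbb H}K(F,G)$ almost surely under $F$.

**Part (b).** Put $R=\log^{1/2}(1/\alpha)+\log^{1/2}(1/\eta)$, which tends to infinity. Passing to subsequences, assume that
$$\log(1/\alpha)/R^2\to a^2,\qquad \log(1/\eta)/R^2\to(1-a)^2,\qquad a\in[0,1].$$
Fix $\epsilon\in(0,1)$. Since $n^\circ\le n^*$, it is enough to bound $n^*$ from above and $n^\circ$ from below.

*Upper bound.* Suppose that along a sequence with $n\ge2(1+\epsilon)R^2/(\theta^2\mathcal I)$, the power is below $1-\eta$. Under $F_\theta$, the event $S(x;F_\theta)\ge\log(1/\eta)$ has probability at most $\eta$. So there are a sample $x$ and a parameter $\beta$ with
$$S(x;F_\theta)<\log(1/\eta),\qquad S(x;G_\beta)<\log(1/\alpha).$$

Let $\delta=R/n^{1/2}=O(\theta)$. Fix $\tau,\tau'>0$ and a left-continuous step function $v$. Apply (A.10) to $G_\beta$ with $u=\tau\delta v$, and to $F_\theta$ with $u=-\tau'\delta v$. The remainders are $O(R^{2/3})=o(R^2)$. Expand the logarithms to second order, divide by $\tau R^2$ and $\tau'R^2$ respectively, and add. The terms in $F_x$ cancel, leaving
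$$
\frac1\delta\int v\,d(F_\theta-G_\beta)\le\frac{a^2}{\tau}+\frac{(1-a)^2}{\tau'}+\frac\tau2\mathrm{var}_{G_\beta}v+\frac{\tau'}2\mathrm{var}_{F_\theta}v+o(1). \tag{A.11}
$$
The term $o(1)$ is uniform over $v$ with $\mathrm{TV}(v)\le1$.

Taking $\pm v$ to be indicators of half-lines gives $\|F_\theta-G_\beta\|_\infty=O(\theta)$. By (A2), $\|G_\beta-G_{\beta_0}\|_\infty=O(\theta)$, so $\beta\to\beta_0$ by (A1). Differentiability in quadratic mean gives, uniformly in $z$,
$$G_\beta(z)-G_{\beta_0}(z)=(\beta-\beta_0)'\int_{-\infty}^z\dot\ell\,dG_{\beta_0}+o(|\beta-\beta_0|).$$
Since the information is nonsingular, $|\beta-\beta_0|=O(\theta)$. Along a subsequence, $(\beta-\beta_0)/\theta\to h$.

Multiply (A.11) by $\delta/\theta$, pass to the limit, and minimize over $\tau$ and $\tau'$. This gives
$$
\int v\,(\psi-h'\dot\ell)\,dG_{\beta_0}\le\Big\{\frac{\mathcal I}{1+\epsilon}\,\mathrm{var}_{G_{\beta_0}}v\Big\}^{1/2}.
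$$
Step functions are dense in $L^2(G_{\beta_0})$. Hence $\int(\psi-h'\dot\ell)^2dG_{\beta_0}\le\mathcal I/(1+\epsilon)$, which contradicts the definition of $\mathcal I$.

*Lower bound.* Suppose that along a sequence with $n\le2(1-\epsilon)R^2/(\theta^2\mathcal I)$, some test of $G^\theta$ against $F_\theta$ has errors at most $\alpha$ and $\eta$. Let $u=\log(dF_\theta/dG^\theta)$. By (A1) and (A2),
$$\int(e^{u/2}-1)^2dG^\theta\sim\theta^2\mathcal I/4 .$$
By (A3), for each fixed $\tau>0$ the set $\{|u|>\tau\}$ contributes $o(\theta^2)$ to $\int u^2(1+e^u)\,dG^\theta$. Consequently, if $\phi(u)=\kappa u^2+o(u^2)$ at zero and $|\phi(u)|\le Cu^2(1+e^u)$, then
$$\int\phi(u)\,dG^\theta=\{\kappa\mathcal I+o(1)\}\theta^2 .$$

Let $\mu$ have density proportional to $e^{au}$ with respect to $G^\theta$. Apply the last relation to $e^{au}-1-a(e^u-1)$, to $ue^{au}-(e^u-1)$ and to $u^2e^{au}$. Since $\int(e^u-1)dG^\theta=0$, we get $\mathrm{var}_\mu u=O(\theta^2)$ and
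$$
K(\mu,G^\theta)=\{a^2\mathcal I/2+o(1)\}\theta^2,\qquad K(\mu,F_\theta)=\{(1-a)^2\mathcal I/2+o(1)\}\theta^2 .
$$
By Chebyshev's inequality, with $\mu^n$-probability tending to one,
$$
\log\frac{d\mu^n}{d(G^\theta)^n}\le(1-\epsilon)a^2R^2+o(R^2),\qquad \log\frac{d\mu^n}{dF_\theta^n}\le(1-\epsilon)(1-a)^2R^2+o(R^2).
$$
If $a>0$, the first bound and $\alpha=e^{-a^2R^2+o(R^2)}$ show that the probability of rejection under $\mu^n$ tends to zero. If $a=0$, then $\mu=G^\theta$ and this probability is at most $1/3$. In the same way, the probability of acceptance under $\mu^n$ is at most $1/3+o(1)$. The two probabilities sum to one, a contradiction. ∎
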